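# A Short Proof that Filtered Policy Gradient Is Robust to Strong Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Zhang, Chen, Zhu and Sun (2021). It says that Filtered Policy Gradient (FPG) finds an $O(\epsilon^{1/4})$-optimal policy, without knowing $\epsilon$, when an adaptive adversary rewrites the rewards and transitions in an $\epsilon$-fraction of the episodes. The original proof rests on a high-dimensional stability theorem from robust statistics. We give a short, self-contained proof for the same algorithm under the same assumptions. One scalar per sample bounds that sample's regression gradient at every parameter value. This reduces the stability step to a single use of Chebyshev's inequality, and the remaining analysis can be done directly in expectation. The resulting bound has explicit constants, and the sample complexity does not depend on the feature dimension.

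## 1 Introduction

A policy gradient method learns from its own roll-outs, so one forged reward of large magnitude can dictate an entire update. Zhang et al. (2021a) proposed a remedy: run natural policy gradient (NPG), but fit the critic with the outlier filter SEVER (Diakonikolas et al., 2019). Their main result, Theorem 5.1, shows that this algorithm, called FPG, tolerates unbounded corruption in a constant fraction of the episodes.

Most of their proof is spent on the regression step, which presents three difficulties.

1. **Stability of the clean sample.** Rewards have only two moments, so the empirical covariance of the clean gradients need not concentrate. The proof extracts a well-behaved subset using Theorem 1.4 of Diakonikolas et al. (2020). That theorem relies on minimax duality, Talagrand's inequality, a matrix Bernstein inequality and a rounding argument.
2. **Uniformity in the parameter.** SEVER refits its parameter after every deletion, so one subset must be well behaved at all parameter values. The stability theorem concerns a single distribution of vectors, and hence a single parameter value.
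3. **From probability to expectation.** NPG needs a bound on the expected regression error. The proof obtains one by deriving SEVER's guarantee at a range of confidence levels and integrating. Batches corrupted beyond the breakdown point are treated separately.

In this work we avoid all three. Let a clean sample be $y=x^\top w^*+e$, with $\|x\|\le1$ and $\|w^*\|\le W$. Its least-squares gradient satisfies

$$\|(x^\top w-y)x\|\le 2W+|e|\qquad\text{for every }\|w\|\le W. \tag{1}$$

The right side depends neither on $w$ nor on a direction in $\mathbb R^d$. The first two difficulties thus become a question about a sum of nonnegative numbers. We show that such a sum can always be made small by discarding *at most one term in expectation*.

For the third, we show that SEVER deletes, in expectation, at most eight times as many points as there are bad ones, at every corruption level. Cauchy–Schwarz turns this count into the required error bound.

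## 2 Related Work

**RL under corruption.** Lykouris et al. (2019) and Chen et al. (2021) bound regret in terms of a total corruption budget. Zhang et al. (2021b) treat offline RL, with robust regression assumed as an oracle. Maity and Mitra (2026) study tabular Q-learning with corruption at random times. These works concern other algorithms and models. The only earlier proof of the FPG guarantee that we know is that of Zhang et al. (2021a), and we keep its division into a policy step and a regression step.

**Policy gradient.** NPG is due to Kakade (2001). Its reduction to regression combines the performance difference identity (Kakade and Langford, 2002) with exponential weights at each state (Even-Dar et al., 2009; Agarwal et al., 2021). Lemma 4.1 is this known reduction, and we prove it only for completeness.

**Robust statistics.** Randomized filtering, and the idea of charging good deletions to bad ones, come from Diakonikolas et al. (2017, 2019). Lemma B.2 is a version of their argument that bounds an expectation and needs no restriction on the number of bad points. Hopkins et al. (2020) and Zhu et al. (2020) give streamlined analyses of related filters for mean estimation. Comparing the means of overlapping sets by Cauchy–Schwarz is standard in this literature.

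Gao et al. (2025) stress the cost of requiring one good subset for all parameters, and avoid it by replacing SEVER with other algorithms. We keep SEVER and obtain the subset from (1) and Lemma B.1. That lemma adapts the truncation argument of the classical weak law of large numbers by truncating at the sample values themselves. Our split of the sampling error into a covariance term and a noise term follows the bounded-corruption analysis of Zhang et al. (2021a), with second moments in place of concentration inequalities.

## 3 Problem Definitions

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ with random rewards, discount $\gamma\in[0,1)$ and a finite number $A=|\mathcal A|\ge2$ of actions. Write $V^\pi$ and $Q^\pi$ for the discounted value functions, $\pi^*$ for an optimal policy, and $V^*=V^{\pi^*}$.

For a state-action distribution $\nu$, define

$$d^\pi_\nu=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathrm{Law}(s_h,a_h),$$

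where $(s_0,a_0)\sim\nu$ and later actions follow $\pi$. The term $h=0$ shows that $d^\pi_\nu\ge(1-\gamma)\nu$. Let $d^{\pi^*}_{\mu_0}$ be the analogous state distribution of $\pi^*$ started from $\mu_0$.

The two assumptions are those of Zhang et al. (2021a).

**Assumption 3.1 (Linear Q function).** There are known features $\phi(s,a)\in\mathbb R^d$ of norm at most $1$, and a bound $W>0$, such that every policy has $Q^\pi=\phi^\top w^\pi$ with $\|w^\pi\|\le W$. Each reward $r(s,a)$ has mean in $[0,1]$ and variance at most $\sigma^2$.

In particular, $0\le Q^\pi\le W$.

**Assumption 3.2 (Relative condition number).** Put $\Sigma_\upsilon=\mathbb E_\upsilon[\phi\phi^\top]$ and $d^*=d^{\pi^*}_{\mu_0}\times\mathrm{Unif}(\mathcal A)$. The learner can reset to a distribution $\nu$ with $\Sigma_{d^*}\preceq\kappa\Sigma_\nu$, where $0<\kappa<\infty$.

An *episode* of $\pi$ has two phases.

1. Start from $\nu$ and run $\pi$, stopping at each step with probability $1-\gamma$. This gives $(s,a)\sim d^\pi_\nu$.
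2. Run $\pi$ from $(s,a)$, stopping after each reward with probability $1-\gamma$. Let $y$ be the undiscounted sum of these rewards.

The episode outputs $(x,y)$, where $x=\phi(s,a)$.

**Notation.** Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $[M]=\{1,\dots,M\}$. Tildes mark observed data, which may be corrupted.

### 3.1 The Contamination Model

**Definition 3.1 ($\epsilon$-contamination).** The adversary knows the MDP, the algorithm and the history. After seeing the reward and next state of any step, it may substitute any real reward and any state. In a run of $K$ episodes it may intervene in at most $\epsilon K$ of them.

We assume nothing about the output of an episode in which the adversary intervenes. The budget applies to the whole run, so the number of corrupted episodes in a given batch is random and may depend on that batch.

### 3.2 Background on FPG

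**Algorithm 1 (FPG).** Set $\theta_0=0$, and let $\pi_t(a|s)\propto\exp(\theta_t^\top\phi(s,a))$. For $t=0,\dots,T-1$:

1. Collect $M$ episodes of $\pi_t$.
2. Apply Algorithm 2 to their outputs to obtain $w_t$.
3. Set $\theta_{t+1}=\theta_t+\eta w_t$.

Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$, whose value is the average of their values.

**Algorithm 2 (SEVER with threshold $\lambda$).** Given $(\tilde x_i,\tilde y_i)_{i\in[M]}$, write $\tilde g_i(w)=(\tilde x_i^\top w-\tilde y_i)\tilde x_i$. Start from $S=[M]$ and repeat:

1. Let $w$ minimize $\sum_{i\in S}(\tilde x_i^\top w-\tilde y_i)^2$ over $\|w\|\le W$. Let $\bar g$ be the average of $\tilde g_i(w)$ over $S$.
2. Set $\tau_i=(v^\top(\tilde g_i(w)-\bar g))^2$, where the unit vector $v$ maximizes $\sum_{i\in S}\tau_i$.
3. If $\sum_{i\in S}\tau_i\le\lambda|S|$, return $w$.
4. Otherwise draw a fresh uniform $U\in[0,\max_{i\in S}\tau_i]$ and delete from $S$ every $i$ with $\tau_i\ge U$.

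These are Algorithms 2 and 3 of Zhang et al. (2021a). Their gradients are $2\tilde g_i$, so their threshold $c_0\sigma'^2$ equals $4\lambda$. Step 4 always deletes a point, so it runs at most $M$ times. If $S$ becomes empty, a case the original leaves unspecified, we return any point of the ball.

## 4 Robustness of FPG Against Unbounded Corruption

Define

$$L=4W+\frac{\sigma}{\sqrt{1-\gamma}},\qquad \Gamma=\sqrt{\frac{A\kappa WL}{(1-\gamma)^3}}.$$

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and run FPG with $\lambda=12L^2$ and $\eta=\sqrt{2\log A/(W^2T)}$. For all $M,T\ge1$, all $\epsilon\in[0,1]$ and every $\epsilon$-contamination adversary,*

$$\mathbb E\big[V^*(\mu_0)-V^{\hat\pi}(\mu_0)\big]\le\frac{3W}{1-\gamma}\sqrt{\frac{\log A}{T}}+8\Gamma\Big(\epsilon+\frac1M\Big)^{1/4}. \tag{2}$$

*In particular, for any $\alpha>0$, the choices $T=\big\lceil\frac{W^2\log A}{(1-\gamma)^2\alpha^2}\big\rceil$ and $M=\lceil\Gamma^4/\alpha^4\rceil$ give*

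$$\mathbb E\big[V^*(\mu_0)-V^{\hat\pi}(\mu_0)\big]\le11\alpha+16\sqrt{\frac{A\kappa(W^2+\sigma W)}{(1-\gamma)^4}}\;\epsilon^{1/4}. \tag{3}$$

**Remark 4.1 (The original statement).** No hyperparameter depends on $\epsilon$, and the number $TM$ of episodes is polynomial in $1/\alpha$, $1/(1-\gamma)$, $A$, $W$, $\sigma$ and $\kappa$. Thus (3) gives Theorem 5.1 of Zhang et al. (2021a) in full.

**Remark 4.2 (No dependence on the dimension).** For small $\alpha$,

$$TM=O\!\left(\frac{A^2\log A\;\kappa^2W^4L^2}{(1-\gamma)^8\alpha^6}\right).$$

The batch size in the original proof carries a further factor of at least $d\log d$.

Two lemmas give the theorem. The first reduces policy optimization to regression. It holds for every sequence of critics, however they were produced.

**Lemma 4.1 (NPG regret).** *Let $w_0,\dots,w_{T-1}$ have norm at most $W$, and let $\pi_t$ and $\hat\pi$ be the policies they generate in Algorithm 1. Put $\mathcal E_t=\mathbb E_{d^{\pi_t}_\nu}[(Q^{\pi_t}-\phi^\top w_t)^2]$. With the assumptions and step size of Theorem 4.1,*

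$$V^*(\mu_0)-V^{\hat\pi}(\mu_0)\le\frac{3W}{1-\gamma}\sqrt{\frac{\log A}{T}}+\sqrt{\frac{2A\kappa}{(1-\gamma)^3}\cdot\frac1T\sum_{t=0}^{T-1}\mathcal E_t}.$$

The second bounds the regression error. This is where our proof departs from the original.

**Lemma 4.2 (Expected error of SEVER).** *Let $(x_i,y_i)_{i\in[M]}$ be i.i.d. with $y_i=x_i^\top w^*+e_i$, where*

$$\|x_i\|\le1,\qquad\|w^*\|\le W,\qquad\mathbb E[e_i\mid x_i]=0,\qquad 2W+(\mathbb Ee_i^2)^{1/2}\le L.$$

*Suppose the observed data agree with these pairs outside a set $C\subseteq[M]$. Both $C$ and the replacements may depend arbitrarily on the clean data. With $\Sigma=\mathbb E[x_ix_i^\top]$ and $\lambda=12L^2$, the output $\hat w$ of Algorithm 2 satisfies*

$$\mathbb E\big[(\hat w-w^*)^\top\Sigma(\hat w-w^*)\big]\le30\,WL\sqrt{\frac{\mathbb E|C|+1}{M}}.$$

The lemma places no limit on $|C|$, and its bound is concave in $\mathbb E|C|$. Jensen's inequality therefore handles every way in which the adversary can spread its budget over the batches. Each lemma contributes one square root, which accounts for the exponent $1/4$.

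## 5 Discussions

We have shown that the FPG guarantee needs only second-moment calculations and the usual analysis of exponential weights. The argument has two limits.

1. Inequality (1) uses the bounded features assumed in the FPG theorem. It does not replace stability theory for regression with covariates that satisfy only directional moment bounds.
2. We do not improve the exponent of $\epsilon$, so our result leaves the gap to the $\Omega(\epsilon)$ lower bound of Zhang et al. (2021a) unchanged.

# Appendices

- Appendix A bounds the noise in a clean episode.
- Appendix B proves Lemma 4.2.
- Appendix C proves Lemma 4.1 and Theorem 4.1.

## A Moments of the Sampled Return

**Lemma A.1.** *In a clean episode of $\pi$, the noise $e=y-Q^\pi(s,a)$ satisfies $\mathbb E[e\mid s,a]=0$ and $2W+(\mathbb Ee^2)^{1/2}\le L$.*

**Proof.** Condition on $(s,a)$. Write $y=\sum_{h\le N}r_h$, where $N$ is independent of the infinite trajectory from $(s,a)$ and $\Pr(N\ge h)=\gamma^h$. Let $\bar r_h\ge0$ be the mean reward at $(s_h,a_h)$, and put $\bar y=\sum_{h\le N}\bar r_h$. Then $\mathbb E\bar y=Q^\pi(s,a)$.

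The terms $\mathbf 1\{N\ge h\}(r_h-\bar r_h)$ are martingale differences. Hence $y-\bar y$ has mean zero and second moment at most $\sum_h\gamma^h\sigma^2=\sigma^2/(1-\gamma)$. In particular, $e$ has mean zero.

Given $N\ge h$ and the trajectory up to $(s_h,a_h)$, the sum $\sum_{k=h}^N\bar r_k$ has mean $Q^\pi(s_h,a_h)\le W$. Therefore

$$\mathbb E\bar y^2\le2\,\mathbb E\sum_{h\le N}\bar r_h\sum_{k=h}^N\bar r_k\le2W\,\mathbb E\bar y\le2W^2.$$

The triangle inequality in $L^2$ gives $(\mathbb Ee^2)^{1/2}\le(\mathbb Ey^2)^{1/2}\le\sqrt2\,W+\sigma/\sqrt{1-\gamma}\le L-2W$. ∎

## B A Direct Analysis of SEVER

### B.1 Discarding one term in expectation

**Lemma B.1.** *Let $Y_1,\dots,Y_M\ge0$ be i.i.d. with mean at most $1$. There is a set $H\subseteq[M]$, determined by these variables, such that $\mathbb E|H|\le1$ and, always, $\sum_{i\notin H}Y_i\le3M$.*

**Proof.** Let

$$H=\Big\{i:\ \sum_{j=1}^M\min(Y_i,Y_j)>3M\Big\}.$$

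If $H\ne[M]$, choose $k\notin H$ with $Y_k$ largest. Then $\sum_{j\notin H}Y_j=\sum_{j\notin H}\min(Y_k,Y_j)\le3M$.

Now condition on $Y_i=u$. If $u\le M$, the sum in the definition of $H$ has mean at most $u+M\le2M$. Its variance is at most $Mu$, because $\min(u,Y_j)^2\le uY_j$. Chebyshev's inequality gives $\Pr(i\in H\mid Y_i=u)\le u/M$, and this bound is trivial for $u>M$. Hence $\Pr(i\in H)\le\mathbb EY_i/M\le1/M$. ∎

### B.2 The expected number of deletions

**Lemma B.2.** *Fix the input to Algorithm 2. Suppose $B\subseteq[M]$ satisfies $\sum_{i\notin B}\|\tilde g_i(w)\|^2\le\lambda M/4$ for all $\|w\|\le W$. Then the expected number of deleted points is at most $8|B|$.*

**Proof.** The claim is trivial if $|B|>M/4$, so assume $|B|\le M/4$. Call a round *early* if it reaches step 4 with $|S|\ge M/2$.

Fix an early round. The set $G=S\setminus B$ has $|G|\ge M/4\ge|B|$. Put $b_i=v^\top(\tilde g_i(w)-\bar g)$, so that $\tau_i=b_i^2$ and $\sum_Gb_i=-\sum_{S\cap B}b_i$. Then

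$$\sum_G\tau_i=\min_{c\in\mathbb R}\sum_G(b_i-c)^2+\frac1{|G|}\Big(\sum_{S\cap B}b_i\Big)^2\le\frac{\lambda M}4+\sum_{S\cap B}\tau_i.$$

The inequality takes $c=-v^\top\bar g$ in the first term and applies Cauchy–Schwarz to the second. The stopping test failed, so $\lambda M/4\le\lambda|S|/2<\frac12\sum_S\tau_i$. Adding $\sum_{S\cap B}\tau_i$ to both sides of the display and rearranging gives

$$\sum_S\tau_i\le4\sum_{S\cap B}\tau_i.$$

Step 4 deletes each $i\in S$ with probability $\tau_i/\max_{j\in S}\tau_j$. Conditionally on the past, the expected number of deletions in this round is thus at most four times the expected number from $B$.

Let $R$ count all deletions in early rounds. Each point of $B$ is deleted at most once, so summing over the at most $M$ rounds gives $\mathbb ER\le4|B|$. Finally, either all deletions occur in early rounds or $R>M/2$. In both cases the total number is at most $2R$. ∎

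### B.3 Proof of Lemma 4.2

Let $z_i=2W+|e_i|$, so that $\mathbb Ez_i^2\le L^2$. Let $S$ be the final set of the algorithm and $I=S\setminus C$ its uncorrupted part. Put

$$m=M-|I|,\qquad\delta=\frac{\mathbb E|C|+1}{M}.$$

**Few points are lost.** Apply Lemma B.1 to $Y_i=z_i^2/L^2$ and set $B=C\cup H$. By (1), for every $\|w\|\le W$,

$$\sum_{i\notin B}\|\tilde g_i(w)\|^2\le\sum_{i\notin H}z_i^2\le3ML^2=\frac{\lambda M}{4}.$$

Apply Lemma B.2 conditionally on the clean data, the observed data and $C$. Since $m\le(M-|S|)+|C|$, we obtain

$$\mathbb Em\le8\,\mathbb E|B|+\mathbb E|C|\le9M\delta. \tag{4}$$

**The clean gradient is small along the error.** Put $\Delta=\hat w-w^*$, so that $\|\Delta\|\le2W$. For every $i\in[M]$, including the corrupted indices, let

$$g_i=(x_i^\top\hat w-y_i)x_i=x_ix_i^\top\Delta-e_ix_i$$

be the gradient of the *clean* pair at $\hat w$.

Suppose $S\ne\emptyset$, and let $\bar g$ be the average of $\tilde g_i(\hat w)$ over $S$. Since $\hat w$ minimizes the loss on $S$ over a convex set containing $w^*$, we have $\Delta^\top\bar g\le0$. The centered gradients sum to zero over $S$, and $g_i=\tilde g_i(\hat w)$ on $I$. Hence

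$$\sum_{i\in I}\Delta^\top g_i\le\sum_{i\in I}\Delta^\top(\tilde g_i(\hat w)-\bar g)=-\sum_{i\in S\setminus I}\Delta^\top(\tilde g_i(\hat w)-\bar g)\le2W\sqrt{m\lambda M}. \tag{5}$$

The last step is Cauchy–Schwarz. It uses $|S\setminus I|\le m$ and the stopping test, which bounds the sum of squared projections in every unit direction by $\lambda M$. If $S$ is empty, the left side of (5) is zero and the bound still holds.

For the remaining indices, (1) and Cauchy–Schwarz give

$$\sum_{i\notin I}\Delta^\top g_i\le2W\sum_{i\notin I}z_i\le2W\Big(m\sum_{i=1}^Mz_i^2\Big)^{1/2}. \tag{6}$$

Add (5) and (6), and take expectations using $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$ and (4):

$$\mathbb E\Big[\frac1M\sum_{i=1}^M\Delta^\top g_i\Big]\le2W(\sqrt\lambda+L)\sqrt{9\delta}\le28\,WL\sqrt\delta. \tag{7}$$

**From the sample to the population.** The formula for $g_i$ shows that, whatever the value of $\hat w$,

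$$\Delta^\top\Sigma\Delta-\frac1M\sum_{i=1}^M\Delta^\top g_i\le4W^2\Big\|\frac1M\sum_i(x_ix_i^\top-\Sigma)\Big\|_F+2W\Big\|\frac1M\sum_ie_ix_i\Big\|.$$

Both averages on the right have i.i.d. mean-zero terms. Their expected squared norms are therefore at most $1/M$ and $\mathbb Ee_1^2/M$, respectively. So the right side has expectation at most $2WL/\sqrt M\le2WL\sqrt\delta$. Adding (7) gives $\mathbb E[\Delta^\top\Sigma\Delta]\le30\,WL\sqrt\delta$. ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** Along a trajectory of $\pi^*$, the quantity $Q^\pi(s_h,a_h)-V^\pi(s_h)$ has the same mean as $r_h+\gamma V^\pi(s_{h+1})-V^\pi(s_h)$. Multiplying by $\gamma^h$ and summing gives the performance difference identity

$$V^*(\mu_0)-V^\pi(\mu_0)=\frac1{1-\gamma}\,\mathbb E_{s\sim d^{\pi^*}_{\mu_0}}\big\langle\pi^*(\cdot|s)-\pi(\cdot|s),\,Q^\pi(s,\cdot)\big\rangle. \tag{8}$$

We apply it to $\pi_t$, writing $Q^{\pi_t}=q_t+f_t$ with $q_t=\phi^\top w_t$ and $f_t=\phi^\top(w^{\pi_t}-w_t)$.

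To treat $q_t$, fix a state and omit it from the notation. Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^{\eta X}\le\eta\mathbb EX+\eta^2W^2/2$ whenever $|X|\le W$. Since $\pi_{t+1}\propto\pi_te^{\eta q_t}$ and $\pi_0$ is uniform, the normalizing constants telescope:

$$
\begin{aligned}
\eta\sum_{t<T}\langle\pi^*,q_t\rangle-\log A
&\le\log\Big(\frac1A\sum_ae^{\eta\sum_{t<T}q_t(a)}\Big)
=\sum_{t<T}\log\langle\pi_t,e^{\eta q_t}\rangle\\
&\le\eta\sum_{t<T}\langle\pi_t,q_t\rangle+\frac{T\eta^2W^2}2 .
\end{aligned}
$$

With the chosen $\eta$, this gives $\sum_{t<T}\langle\pi^*-\pi_t,q_t\rangle\le W\sqrt{2T\log A}$ at every state.

To treat $f_t$, note that two probability vectors are at Euclidean distance at most $\sqrt2$. Cauchy–Schwarz, Assumption 3.2 and $d^{\pi_t}_\nu\ge(1-\gamma)\nu$ give, in turn,

$$\mathbb E_{s\sim d^{\pi^*}_{\mu_0}}\langle\pi^*-\pi_t,f_t\rangle\le\sqrt{2A\,\mathbb E_{d^*}f_t^2}\le\sqrt{2A\kappa\,\mathbb E_\nu f_t^2}\le\sqrt{\frac{2A\kappa\,\mathcal E_t}{1-\gamma}}.$$

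Substitute both bounds into (8) and use concavity of the square root:

$$\frac1T\sum_{t<T}\big(V^*(\mu_0)-V^{\pi_t}(\mu_0)\big)\le\frac W{1-\gamma}\sqrt{\frac{2\log A}T}+\sqrt{\frac{2A\kappa}{(1-\gamma)^3}\cdot\frac1T\sum_{t<T}\mathcal E_t}.$$

The mixture $\hat\pi$ uses $\pi_T$ in place of $\pi_0$. Values lie in $[0,W]$, so this costs at most $W/T$, which is no larger than the first term on the right. The lemma follows because $2\sqrt2\le3$. ∎

**Proof of Theorem 4.1.** Condition on the history $\mathcal F_t$ before iteration $t$, which fixes $\pi_t$. Draw $M$ independent clean episodes of $\pi_t$ in advance, hidden from the adversary. Let the $i$th real episode follow the $i$th clean one until the adversary first intervenes in it, and use fresh randomness afterwards. This does not change the law of the interaction.

The observed batch now agrees with an i.i.d. clean batch outside the set $C_t$ of episodes in which the adversary intervened. By Assumption 3.1 and Lemma A.1, the clean batch meets the hypotheses of Lemma 4.2 with $w^*=w^{\pi_t}$. Thus

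$$\mathbb E[\mathcal E_t\mid\mathcal F_t]\le30\,WL\sqrt{\frac{\mathbb E\big[|C_t|\,\big|\,\mathcal F_t\big]+1}M}.$$

The budget constraint is $\sum_{t<T}|C_t|\le\epsilon MT$. Jensen's inequality, applied over both the history and $t$, gives

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le30\,WL\sqrt{\epsilon+1/M}.$$

Take expectations in Lemma 4.1 and apply Jensen's inequality once more. Since $\sqrt{60}\le8$, this proves (2).

Finally, (3) follows from (2), the choices of $T$ and $M$, and the inequalities $(\epsilon+1/M)^{1/4}\le\epsilon^{1/4}+M^{-1/4}$ and $WL\le4(W^2+\sigma W)/(1-\gamma)$. ∎
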